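# GRADIENT SELF-PROGRAMMING: PREPARING RANDOM DEEP LINEAR NETWORKS TO APPROXIMATE ANY FINITE-HORIZON LEAST-SQUARES STRATEGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can change how it will learn by training on internally generated targets. In a two-layer linear network, such a preparation is known to rotate the learning response. We ask how far the same mechanism goes at large depth. Consider a finite random sequence of least-squares tasks. Assume that no solution set is contained in the next, and that no two consecutive solution sets are parallel hyperplanes. A strategy is any measurable rule that selects a solution of the current task from all tasks seen so far. We prove that a square linear network with Gaussian initialization, if sufficiently deep and then sufficiently wide, can with high probability be prepared to follow a given strategy, to any accuracy and with probability arbitrarily close to one. The preparation is gradient flow on targets designed from the weights, and it uses spare inputs and outputs. Afterwards the network receives only ordinary gradient flow on the current task. It can nevertheless remember earlier tasks and approximate Bayes-optimal learning across them. Two-layer networks cannot do this at any width. The proof also identifies, up to closure, the invertible networks attainable from almost every square initialization without changing determinant signs. The results are qualitative and give no useful bounds on depth, width, or cost.

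## 1 INTRODUCTION

A system that improves its own learning needs some means of changing itself. If its only means is the gradient rule it was built with, that rule might confine it to a narrow family of successors.

Consider a robot that recalibrates a bank of sensors every morning. Ordinary regression spreads each correction across the whole bank. After some weeks, the record may show that only one sensor drifts each day. A learner that used this fact could identify the drift from two readings. It would have to retain something about earlier mornings, draw a conclusion, and respond to new errors by a different rule.

The paper *Causal Separation* (Anonymous, 2026) proposes a concrete mechanism for such a change. The network trains on internally generated targets, under its unchanged gradient rule, before the next task arrives. For a two-layer linear network with a zero first layer, its Theorem 19 shows that the preparations restoring the zero prediction reach exactly the rotations of the second layer. Its Theorem 20 shows that a separate estimator can select the best rotation. This leaves two questions. How much does a system lose by keeping the gradient rule? Can estimation and selection also take place in the trained weights?

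There are good reasons to expect a large loss. Extra linear layers add no functions. Gradient flow conserves a matrix at every hidden layer (Arora et al., 2018; Du et al., 2018), so about half of the degrees of freedom of a random square network can never change. Universality theorems for gradient training use nonlinear networks with specially constructed initial weights (Finn & Levine, 2018; Abbe & Sandon, 2020; Welper, 2020).

We prove that, on a finite horizon, the loss can be made arbitrarily small. A random linear network can be taken, by gradient flow alone, to weights at which further gradient flow carries out a prescribed learning strategy. The strategy may use earlier tasks to decide how to learn later ones.

**Contributions.**

- **Attainable networks (C1).** At every depth, from almost every square initialization, preparations reach a dense open set of the invertible networks with the same conserved matrices and determinant signs (Section 2).
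- **Strategies in a product of matrices (C2).** Linear networks of width $d+4$, with layers of norm at most $3/2$, approximate in probability every strategy on a finite admissible sequence of $d$-dimensional tasks (Section 3).
- **Self-programming (C3).** These strategies can be installed in a sufficiently deep and wide Gaussian network by a preparation. Depth two fails for every choice of weights (Section 4).

## 2 Preparations and Strategies

### 2.1 What a preparation can change

A network has layers $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and computes $F=W_L\cdots W_1$. For a fixed matrix $E$, train it with half squared Frobenius loss toward the target $\mathrm{stopgrad}(F+E)$. Gradient flow then follows the vector field

$$X_E(W)_l=(W_L\cdots W_{l+1})^\top E\,(W_{l-1}\cdots W_1)^\top. \tag{1}$$

A *preparation* is a finite sequence of such segments. This is the control permission of Anonymous (2026), applied at depth $L$. Every preparation conserves the *imbalances*

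$$C_l(W)=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\qquad 1\le l<L.$$

Let $\mathcal M(W^0)$ be the set of networks with invertible layers that have the same imbalances as $W^0$ and the same sign of each $\det W_l$. For almost every $W^0$, preparations reach a dense open subset of $\mathcal M(W^0)$ (Appendix A).

### 2.2 What a learner can be asked to do

Tasks use the first $d\ge2$ inputs and the first output. The *predictor* is $\beta=(F_{11},\dots,F_{1d})$. A task has loss $\frac12|X\beta-y|^2$, normalized so that $\|X\|_F=1$. Write

$$H=X^\top X,\qquad e(\beta)=X^\top(y-X\beta),\qquad A=\{\beta:e(\beta)=0\}.$$

We call $e$ the error field and $A$ the solution set. Two tasks are equal if their error fields are equal. A task may have one example or many, and its labels may be noisy.

Tasks $1,\dots,T$ arrive in order. Each is trained by gradient flow on all weights, at unit rate, for a period $\tau\in(0,\infty]$. Nothing is replayed or reset. Let $\beta_t$ be the predictor after task $t$.

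A law on task sequences is *admissible* if, almost surely and for each $t\ge2$, the set $A_{t-1}$ is not contained in $A_t$, and the two are not parallel hyperplanes. No density or independence is required. A *strategy* is a sequence of Borel functions

$$a_t=a_t(\text{tasks }1,\dots,t)\in A_t,\qquad a_0=0.$$

These definitions describe what gradient training can be asked to do. Any model that solves each task by gradient flow from fixed initial weights defines a strategy. If $A_{t-1}\subseteq A_t$, task $t$ produces no error and cannot be noticed. If the sets are parallel hyperplanes, both tasks move the weights along the same curve, so the second erases the first.

## 3 A Strategy inside a Product of Matrices

### 3.1 A few weights can be made much more plastic than the rest

A *program* operates on $N=d+4$ registers, initially $(1,0,\dots,0)$. Each instruction applies a fixed linear map, or multiplies one register by a new variable $s_k$. The final values of the first $d$ registers form its predictor $B(s)$. Each variable has an initial value and a rate $\eta_k>0$, and training follows

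$$\dot s_k=\eta_k\langle\partial_kB,e\rangle,\qquad \dot\beta=Ke,\qquad K=\sum_k\eta_k\,\partial_kB\,\partial_kB^\top. \tag{2}$$

Programs train each task to convergence. A deep linear network can imitate a program because amplifying layers make selected weights respond much faster than the others (Appendix B). All its layers can have norm at most $3/2$. This bound will make the construction compatible with a random network's imbalances.

### 3.2 Past errors can decide a later response

Each variable occurs only once, and any use of its value sends a gradient back to it. Recording and acting therefore need different scales.

Very weak modules record iterated integrals of the error. We show that these integrals can be made to determine the earlier tasks (Appendix C). They control the growth of exponentially small products, which act as switches. When a switch fires, it moves the predictor along a prescribed direction so quickly that the recorded values barely change (Appendix D). Finitely many switches approximate any strategy (Appendix E.1).

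## 4 Self-Programming and Recursive Self-Improvement

### 4.1 Installing a strategy in a random network

The imbalances of a wide random network cannot change, but their eigenvalues fill an interval. Some of them nearly match the eigenvalues required by the small network of Section 3. A preparation can assemble those directions into a working block and disconnect the rest from the tasks.

**Theorem 1** (Self-programming)**.** *Fix $d,T$, an admissible law, a strategy, a period $\tau\in(0,\infty]$, and $\varepsilon>0$. There is $L_0$ such that the following holds for every fixed $L\ge L_0$. Draw all initial weights independently from $\mathcal N(0,1/n)$. With probability tending to one as $n\to\infty$, there is a preparation after which ordinary training satisfies*

$$\mathbb P_{\rm tasks}\Big(\max_{0\le t\le T}|\beta_t-a_t|\le\varepsilon\Big)\ge1-\varepsilon. \tag{3}$$

*The preparation depends on the initial weights and the fixed data above, but not on the sampled tasks.*

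The unprepared predictor tends to zero in probability as $n\to\infty$. Since $a_0=0$, the task predictions before and after preparation are nearly the same.

### 4.2 Later improvement needs no controller

Suppose $y_t=X_t\beta_t^*$. Let the $X_t$ be independent Gaussian matrices with fewer than $d$ rows, before normalization. Let the targets be independent of them, with any integrable joint law. For example, an unobserved environment may determine which coordinates can be nonzero. This law is admissible, and

$$a_t=\mathbb E[\beta_t^*\mid\text{tasks }1,\dots,t]$$

is a strategy. After one preparation, plain training therefore approximates the Bayes estimator at every stage. Inferring the environment and adapting to it both happen in the weights.

If the tasks have a common solution, we may instead choose the least-norm point of $A_1\cap\dots\cap A_t$. The prepared network then has arbitrarily little forgetting, with high probability and without replay.

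Depth is essential. Let the target be a uniformly random coordinate vector. One Gaussian example identifies it, so a prepared deep network can approximately recover it from one example. A two-layer network with arbitrary initial weights needs $\Omega(d)$ examples (Appendix E.3).

## 5 Discussion and Conclusion

The robot of the introduction need not replace its update rule. Within the setting of Theorem 1, that rule can install a better learner and then run it. The conservation laws remain exact throughout, yet they exclude no strategy.

The theorem concerns possibility. The preparation is designed with knowledge of the weights, and it may change the spare outputs greatly. The construction uses extreme differences of scale and tolerates only very small perturbations. Its size depends on the horizon. We do not prove that one finite network can continue indefinitely, or that it can discover its own first preparation.

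## REPRODUCIBILITY STATEMENT

All results are analytical. The appendices contain the proofs and state the external results they use.

## A THE ATTAINABLE NETWORKS

**Theorem 2** (Attainability at every depth)**.** *Let $L\ge2$. For Lebesgue-almost every $W^0\in(\mathbb R^{n\times n})^L$, preparations from $W^0$ reach a dense open subset of $\mathcal M(W^0)$.*

Let $\mathcal L_W$ be the span at $W$ of the fields $X_E$ and their iterated Lie brackets. We use two standard facts (Jurdjevic, 1997). Since the fields are analytic, their flows carry the spaces $\mathcal L_W$ to one another. If these spaces are the tangent spaces of a connected manifold, finitely many flow segments join any two of its points. The second fact is the Chow–Rashevskii theorem.

### A.1 The level sets are connected

Differentiating along Equation 1 gives $X_EC_l=0$. On invertible networks, $C=(C_1,\dots,C_{L-1})$ is a submersion. Indeed, $W_{l+1}\mapsto W_{l+1}^\top W_{l+1}$ is a submersion, and the earlier imbalances do not involve $W_{l+1}$. Thus $\mathcal M(W^0)$ is a manifold of dimension

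$$r=n^2+(L-1)n(n-1)/2.$$

Write $W_l=U_lP_l^{1/2}$ in polar form. The constraints become $P_{l+1}=U_lP_lU_l^\top+C_l$. A point is therefore specified by $(P_1,U_1,\dots,U_L)$, subject to every $P_l\succ0$.

Adding $\rho I$ to $P_1$ adds it to every $P_l$. Hence every point is connected to the region $P_1\succ(\sum_l\|C_l\|)I$. There positivity is automatic. That region is a convex set times fixed components of $O(n)$, so $\mathcal M(W^0)$ is connected.

### A.2 The brackets have full rank somewhere

For antisymmetric $\Omega_1,\dots,\Omega_{L-1}$, with $\Omega_0=\Omega_L=0$, put

$$V_\Omega(W)_l=\Omega_lW_l-W_l\Omega_{l-1}.$$

These fields rotate the hidden coordinates. They generate isometries preserving $F$, so they commute with every $X_E$ and are orthogonal to it.

At an invertible network with $C=0$, they span $(L-1)n(n-1)/2$ tangent directions of the level set. The $X_E$ span the remaining $n^2$. By commutation, the space $\mathfrak h=\{\Omega:V_\Omega(W)\in\mathcal L_W\}$ is unchanged by preparations.

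Start at $(I,\dots,I)$. Diagonal controls reach $(\Delta,\dots,\Delta)$ for every positive diagonal $\Delta$. Fix $i\ne j$ and take $\Delta_{ii}=1$, $\Delta_{jj}=x\in(0,1)$. Let $X$ and $Y$ be the fields of the matrix units $E_{ii}$ and $E_{ij}$. At this point, $X_l=E_{ii}$ and $Y_l=x^{l-1}E_{ij}$. Differentiating $\langle X,V_{\Omega'}\rangle=\langle Y,V_{\Omega'}\rangle=0$ gives

$$\langle[X,Y],V_{\Omega'}(W)\rangle=-2\langle Y,V_{\Omega'}(X)\rangle=2\sum_{k=1}^{L-1}x^k(\Omega'_k)_{ij}.$$

The orthogonal projection of $[X,Y]$ onto the rotation directions is $V_\Omega$ for some $\Omega\in\mathfrak h$. Different coordinate planes are orthogonal, so $\Omega$ is supported on the plane $(i,j)$. With $\omega_k=(\Omega_k)_{ij}$,

$$|V_\Omega|^2=\sum_{l=1}^L(x\omega_l-\omega_{l-1})^2+(\omega_l-x\omega_{l-1})^2.$$

The projection equations are therefore

$$(1+x^2)\omega_k-x(\omega_{k-1}+\omega_{k+1})=x^k,\qquad\omega_0=\omega_L=0.$$

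Substitution verifies the solution

$$(1-x^2)\,\omega_k=kx^k-Lx^{2L-k}\frac{1-x^{2k}}{1-x^{2L}}.$$

For $1\le k<L$, the function $\omega_k$ vanishes to order exactly $k$ at $x=0$. These functions are linearly independent, so the vectors $\omega(x)$ span $\mathbb R^{L-1}$. This holds for every plane. Hence $\mathfrak h$ contains all rotations, and $\dim\mathcal L_W=r$ at the identity network.

### A.3 No hypersurface divides a generic level set

Consider all $r\times r$ minors of matrices whose columns are fields $X_E$ or iterated brackets. They are polynomials, not all zero. Let $\mathcal I$ be the ideal they generate and $\phi$ their greatest common divisor.

The derivative of a column $Y$ along $X_E$ is $[X_E,Y]+(DX_E)Y$. Thus $X_E\mathcal I\subseteq\mathcal I$. For each minor $\phi m$, it follows that $\phi$ divides $(X_E\phi)m$. The quotients $m$ have no common factor, so

$$X_E\phi=k_E\phi,\qquad\deg k_E\le L-2.$$

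Negating one layer is an isometry that sends every $X_E$ to $-X_E$. It preserves $\mathcal I$, hence preserves $\phi$ up to sign, and therefore negates $k_E$. Every monomial of $k_E$ must then have odd degree in each of the $L$ layers. The degree bound forces $k_E=0$.

All brackets now annihilate $\phi$. On the dense set of invertible networks where their rank is $r$, they span $\ker dC$. By continuity, $d\phi$ vanishes on $\ker dC$ at every invertible network. So $\phi$ is constant on $\mathcal M(W^0)$, and it is nonzero there for almost every $W^0$.

The common zero set of the quotients $m$ has codimension at least two. By the fiber dimension theorem for semialgebraic sets, it has codimension at least two in almost every level set of $C$. Since $C$ is a submersion, the exceptional levels correspond to a null set of initializations. For almost every $W^0$, the full-rank part of $\mathcal M(W^0)$ is therefore open, dense, connected, and contains $W^0$. Chow–Rashevskii proves Theorem 2. □

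## B PROGRAMS AND THEIR REALIZATION

### B.1 Stability over an unbounded training time

In this and later appendices, $\Omega$ denotes a set of task sequences. When we call it compact, we also require every $H_t$ to have locally constant rank. Its nonzero eigenvalues are then at least some $\mu>0$. Such sets carry all but arbitrarily little probability.

For $a\in A$, the excess loss $\mathcal E=\frac12(\beta-a)^\top H(\beta-a)$ satisfies $2\mu\mathcal E\le|e|^2\le2\mathcal E$. Consequently, if $\langle\dot\beta,e\rangle\ge k|e|^2$, then

$$\int_\sigma^\infty|e|\le\frac{\sqrt{2\mathcal E(0)}}{k\mu}\exp(-k\mu\sigma). \tag{4}$$

Our programs use $d$ output registers, a constant register equal to $1$, an accumulator, and two work registers. Each begins by adding a separate unit-rate variable to each output. An *extension* appends instructions that add further terms to the outputs without reading them. Thus $K\succeq I$ always.

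In the norm $|\dot s|_\eta^2=\sum\dot s_k^2/\eta_k$, we have $|\dot s|_\eta^2=-\dot{\mathcal E}\ge2\mu\mathcal E$. Hence $-\frac{d}{d\sigma}\sqrt{\mathcal E}\ge\sqrt{\mu/2}\,|\dot s|_\eta$. Program trajectories have finite length, solve every task, and are uniformly bounded on compact $\Omega$.

**Lemma 3** (Stability)**.** *Let $\dot\xi=G(\xi)e$, $\beta=B(\xi)$ be a polynomial system trained to convergence on a compact $\Omega$. Suppose its trajectories lie in a compact set $\mathcal C$ and satisfy $\langle\dot\beta,e\rangle\ge k|e|^2$, with $k>0$. Let $(\xi',\beta')$ start within $\delta$ of the same state and train each task for time at least $1/\delta$. Put $e'=e(\beta')$. Suppose that, while $\xi'$ is in a fixed neighborhood of $\mathcal C$,*

$$|\dot\xi'-G(\xi')e'|\le\delta|e'|,\qquad|\beta'-B(\xi')|\le\delta,\qquad\langle\dot\beta',e'\rangle\ge\tfrac k2|e'|^2.$$

*Then $\sup|\xi'-\xi|$, $\int|e'-e|$, and the differences between task endpoints tend to zero with $\delta$, uniformly on $\Omega$. If the hypotheses hold only up to a stopping time, so does the conclusion.*

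*Proof.* Consider one task. By Equation 4, a fixed large time makes the remaining error integral small for both systems. Their remaining displacements are bounded by a constant times that integral. Before this time, Gronwall's inequality applies. Together these bounds prevent exit from the neighborhood. Induct over the tasks. □

The same argument shows that trajectories are jointly continuous in the task sequence and in time on $[0,\infty]$.

### B.2 Realization with bounded layers

**Lemma 4** (Compilation)**.** *Fix a program, a compact $\Omega$, a period $\tau$, and $\delta>0$. For every sufficiently large $L$, there is an $N\times N$ network of depth $L$, with initial layer norms at most $3/2$, whose predictors $\beta_0,\dots,\beta_T$ are within $\delta$ of the program's on $\Omega$. During training its weights stay bounded and its response $K$ stays uniformly positive definite.*

*Proof.* Rescale the variables so that all rates are one. With $D(s)=\operatorname{diag}(s,1,\dots,1)$, the final registers are the first row of

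$$M_0D(s_1)M_1\cdots D(s_P)M_P.$$

Put $\gamma=3/2$. Write each $M_k$ as $(\gamma^{-j}M_k)(\gamma I)^j$, with a fixed $j$ making all factors have norm at most $\gamma$. Set $h=\lfloor L/4P\rfloor$ and $R=\gamma^h$. Replace each $D(s)$ by the $2h+1$ layers

$$D(\gamma)^h\,D(sR^{-2})\,D(\gamma)^h.$$

Pad with identities to depth $L$. The norm bound holds for large $L$.

Inside each replacement, write a layer as $D(g)^{-1}YD(g')$. Here $g,g'$ are consecutive terms of

$$1,\gamma,\dots,R,\ R^{-1},\dots,\gamma^{-1},1.$$

Elsewhere put $Y=W$. The factors $D(g)$ cancel in the product. Initially the middle $Y$ is $D(s)$, and the amplifiers have $Y=I$.

If a physical entry is $\kappa$ times an entry of $Y$, that entry of $Y$ trains at rate $\kappa^{-2}$. The variables $s_k$ have rate $R^4$. Every other entry has rate at most $R^2$. Rescale time by $R^4$. The rates become $1$ and at most $R^{-2}$, and the period becomes $R^4\tau$.

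Stop if $s$ leaves a bounded neighborhood of the program's trajectories, or if the sum of the displacements of the other entries reaches $\delta'$. Until then, all partial products are bounded independently of $L$, since only boundedly many factors started away from $I$. The predictor and its $s$-derivatives differ from the program's by $O(\delta')$. For small $\delta'$, the response is at least $I/2$.

Equation 4 now bounds the total displacement of the other entries by $O(LR^{-2})$, which tends to zero. Lemma 3 controls $s$. Taking $\delta'$ small and then $L$ large prevents stopping and proves the claim. □

At a network with the last two properties in Lemma 4, the predictors depend continuously on the initial weights, uniformly on $\Omega$. Nearby networks retain both properties. For $\tau<\infty$ this is ordinary ODE continuity, and for $\tau=\infty$ it follows from Lemma 3.

## C RECORDING AND READING THE PAST

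### C.1 A recorder with negligible effect

The *error path* is $u=\int e$, concatenated over tasks. It has finite length. Its *signature* $S$ consists of the iterated integrals

$$S^\emptyset=1,\qquad dS^{wi}=S^w\,du_i,$$

indexed by words in $\{1,\dots,d\}$. Give signatures the product topology. The signatures attained on a compact $\Omega$ form a compact set.

**Lemma 5** (Recording)**.** *Fix a program, a compact $\Omega$, and continuous functions $\chi_1,\dots,\chi_J$ on its attained signatures. For every $\delta>0$, some extension computes values $\ell_1,\dots,\ell_J$ successively in its accumulator, with $|\ell_j-\chi_j(S)|\le\delta$ at all times. Here $S$ is the old program's signature. The old variables and predictor change by at most $\delta$, and $\int|e'-e|\le\delta$.*

*Proof.* A product of signature coordinates is the sum of the coordinates of all shuffles of their words. By Stone–Weierstrass, it suffices to approximate finite linear combinations of coordinates. Define

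$$\mathcal T_iZ=u_iZ+\int Z\,du_i.$$

We claim that the functions $\mathcal T_{i_k}\cdots\mathcal T_{i_1}1$ span the coordinates of order $k$. On words, $\mathcal T_iw=(I+\mathcal N)(wi)$, where $\mathcal N$ removes the last letter and sums over its $k$ reinsertion positions. By induction it suffices to show that $I+\mathcal N$ is invertible.

Let $\mathcal N_j$ remove the last $j$ letters and sum over all their reinsertions in all orders. Put $\mathcal N_0=I$ and $\mathcal N_{k+1}=0$. Distinguishing whether the final letter is one of those $j$ gives

$$\mathcal N\mathcal N_j=j\mathcal N_j+\mathcal N_{j+1}.$$

Hence $\prod_{j=0}^k(\mathcal N-j)=0$, and $-1$ is not an eigenvalue.

To realize a chain of these operators, start with $Z=1$. At step $k$, load $1+Z$ and $1-Z$ into the work registers. Multiply them by new variables $s_+,s_-$, initialized at zero with rate $\lambda^{-k}$. Add $\lambda^k$ times the sum of the work registers to output $i_k$. Use half their difference as the next $Z$.

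Later steps have higher powers of $\lambda$, so on bounded sets

$$\dot s_\pm=(1\pm Z)e_{i_k}+O(\lambda)|e|.$$

The added output is $O(\lambda)$. At $\lambda=0$, the old program is unaffected and $s_\pm=u_{i_k}\pm\int Z\,du_{i_k}$. These variables are bounded, and half the difference of the work registers is $\mathcal T_{i_k}Z$.

Use a separate chain for each required term, and add the appropriate multiple of its result to the accumulator. Lemma 3 completes the proof as $\lambda\to0$. □

### C.2 When the record determines the tasks

The *trace* of a task is the curve followed by $\beta$ during it. It is analytic in time. Call it *free* if no nonzero polynomial of degree at most two vanishes on it. Every subarc of a free trace is free. Freeness is witnessed by finitely many points, so it survives small perturbations.

Call two tasks *aligned* if their error fields satisfy $e\wedge e'\equiv0$. Aligned tasks are equal or have parallel hyperplanes as solution sets. To see this, suppose $H$ has rank at least two. Differentiating at $a\in A$ gives $Hp\wedge e'(a)=0$ for all $p$, so $e'(a)=0$. Then $\ker H\subseteq\ker H'$ and $Hp\wedge H'p=0$ for all $p$. Thus $H'$ is a multiple of $H$, and normalization gives equality. The remaining case has two rank-one matrices with the same range.

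In particular, alignment is an equivalence relation, and consecutive admissible tasks are not aligned. The entries of $e\wedge e'$ have degree at most two. Hence:

$$\text{error fields that are parallel along an arc of a free trace are aligned.} \tag{5}$$

Call an admissible sequence of length $t$ *regular* for a program if its first $t-1$ traces are free and task $t$ starts with nonzero error.

**Lemma 6** (Reading)**.** *Let $\omega,\omega'$ be regular sequences. Suppose the signature of $\omega$ at a finite positive time in task $t$ equals that of $\omega'$ at some moment. Then their error paths up to these moments agree up to parametrization. Their first $t-1$ tasks are equal and end at the same points of this path. If the last trace of $\omega$ is free, their last tasks are aligned.*

*Proof.* We use the signature uniqueness theorem (Hambly & Lyons, 2010; Boedihardjo et al., 2016, Theorem 1.1). If two finite-length paths from the origin have the same signature, then the first followed by the reverse of the second factors through a continuous loop in a real tree. Our paths thus have lifts to a tree with common endpoints. We show that each lift is an arc.

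Within a task, the error is nonzero at every finite time, by ODE uniqueness. The path and its lift are therefore locally injective. A locally injective path in a real tree is an arc, including its limiting endpoint.

It remains to exclude backtracking at the junction of two tasks. Equation 2 has the form $ds=G(s)\,du$, so retracing $u$ also retraces $s$ and $\beta$. The two error fields would then be parallel along an arc of the earlier, free trace. Equation 5 excludes this.

Arcs with the same endpoints in a tree coincide. The error paths therefore agree, and so do the predictor paths.

Suppose both sequences begin task $i<t$ at the same point. Their $i$th tasks share an arc and are aligned. If one ended first, its next task would share an arc with the other's free $i$th trace. Two consecutive tasks would then be aligned, which is impossible. So both end together. Aligned tasks with a common solution are equal. Induction proves the assertion about earlier tasks, and Equation 5 proves the last assertion. □

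## D SWITCHING THE RESPONSE

Let $\Omega$ be a Borel set of regular sequences of length $t$. On a Borel subset $\Omega_1$, specify a Borel time $m\in(0,\infty)$ in task $t$, called the *mark*, and a Borel vector $v$. Let $p$ be the predictor at the mark, and require $\langle v,e(p)\rangle>0$. The minimizer on the ray from $p$ is

$$p^*=p+c^*v,\qquad c^*=\frac{\langle v,e(p)\rangle}{v^\top Hv}>0.$$

Call this choice *adapted* if it depends only on the path so far, in the following sense. Suppose the error path of $\omega'\in\Omega$ strictly extends the path of $\omega\in\Omega_1$ up to its mark. Then $\omega'\in\Omega_1$, its mark is at the same point of the path, and its vector $v$ is the same.

**Lemma 7** (Switching)**.** *For an adapted choice and $\delta>0$, some extension has the following properties outside a subset of $\Omega$ of probability at most $\delta$.*

1. *Its predictor is within $\delta$ of the old one up to the mark on $\Omega_1$, and at all times on $\Omega\setminus\Omega_1$.*
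2. *On $\Omega_1$, it then passes within $\delta$ of every point of $[p,p^*]$.*
3. *If $p^*\in A_t$, it remains within $\delta$ of this segment after the mark and ends within $\delta$ of $p^*$.*

*Proof.* By Lusin's theorem, discard probability at most $\delta/2$ so that $\Omega_1$ and $\Omega_0=\Omega\setminus\Omega_1$ are compact and $m,v$ are continuous. Then $c^*$, $v^\top Hv$, and $\langle v,e(p)\rangle$ are bounded above and away from zero.

Fix a small $\epsilon>0$. The constants in $O(\epsilon)$ below depend only on these compact data. Discard another $\delta/2$ so that the values of $v$ lie in finitely many disjoint compact sets of diameter at most $\epsilon$. Their preimages are the *cells*. Choose a value $v_j$ in each.

**The gates.** Choose $\rho'>0$ so that $|\beta-p|\le\epsilon$ on $[m,m+\rho']$. In cell $j$, we then have $0<\kappa\le\langle v_j,e\rangle\le\kappa'$ on this interval. Choose $\rho>0$ with $3\kappa'\rho<\kappa(\rho'-\rho)$, and put $\theta=2\kappa'\rho$.

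The *on-set* for $j$ consists of the signatures in cell $j$ at times in $[m+\rho,m+\rho']$. Its *off-set* consists of:

- all signatures on $\Omega_0$;
- the signatures in cell $j$ up to the mark, including earlier tasks;
- the signatures in other cells up to time $m+\rho'$, including earlier tasks.

Both sets are compact. They are disjoint by Lemma 6 and adaptedness. Choose a continuous $\chi_j$ with values in $[0,1]$, equal to one on the on-set and zero on the off-set.

Apply Lemma 5. Along the resulting program, let $I_j=\int\ell_j\langle v_j,e\rangle$, integrated from the beginning of training. Sufficient accuracy gives, in cell $j$,

$$I_j\le\tfrac34\theta\ \text{ up to }m+\rho,\qquad I_j(m+\rho')\ge\tfrac54\theta,\qquad \tfrac34\le\ell_j\le\tfrac54\ \text{ on }[m+\rho,m+\rho']. \tag{6}$$

It also gives $I_j\le\frac34\theta$ throughout $\Omega_0$, and up to $m+\rho'$ in other cells. Fix this program, and call all its variables old.

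**The switches.** When the accumulator holds $\ell_j$, use it to add the term

$$\ell_j\,z_jz_j'\,w_j$$

to the output. The scalars $z_j,z_j'$ start at $\exp(-\Lambda\theta)$ and have rate $\Lambda$. The vector $w_j$ starts at $v_j$ and has rate $\sqrt\Lambda$. We take $\Lambda\to\infty$ last.

By symmetry $z_j=z_j'$ at all times. With $q_j=z_j^2$,

$$\frac{\log q_j}{2\Lambda}=-\theta+\int\ell_j\langle w_j,e\rangle,\qquad\dot w_j=\sqrt\Lambda\,\ell_jq_je. \tag{7}$$

**Waiting.** While every $q_j\le1/\Lambda$, the switches add $O(1/\Lambda)$ to the predictor and $O(|e|/\Lambda)$ to the old velocities. Equation 4 gives $w_j-v_j=O(\Lambda^{-1/2})$. By Lemma 3,

$$\frac{\log q_j}{2\Lambda}=-\theta+I_j+o(1).$$

No switch reaches $1/\Lambda$ on $\Omega_0$. In cell $j$, Equation 6 shows that switch $j$ reaches it first, at a time in $(m+\rho,m+\rho')$. The other switches are then exponentially small. This proves property 1.

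Write $c=\ell_jq_j$ and $w=w_j$. Let $U=\int|e|$, measured from this firing time. Suppose that

$$U\le\Lambda^{-1/4},\qquad q_j\le4c^*,\qquad|w-v|\le1. \tag{8}$$

While these bounds hold, the old variables move by $O(U)=o(1)$. By Equation 7, the other switches stay exponentially small. Hence

$$\tfrac23\le\ell_j\le\tfrac32,\qquad\beta=p+cw+O(\epsilon).$$

**Growth.** While also $|w-v|\le2\epsilon$, we have

$$\langle w,e\rangle=(c^*-c)\,v^\top Hv+O(\epsilon).$$

For a suitable constant $b$, this is at least $\epsilon$ when $c\le c^*-b\epsilon$. In that range, $\log q_j$ grows at rate at least $\Lambda\epsilon$. So $c$ reaches $c^*-b\epsilon$ within time $O(\log\Lambda/(\Lambda\epsilon))$.

The error is bounded because the loss decreases. During this short time, $U=O(\log\Lambda/(\Lambda\epsilon))$ and $w$ moves by $O(\sqrt\Lambda\,U)=o(1)$. None of the assumed bounds can fail first. Since $c$ starts near zero and is continuous, the predictor covers $[p,p^*]$ to accuracy $O(\epsilon)$ and stays that close to it. This proves property 2.

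**Completion.** Suppose $p^*\in A_t$. At the end of growth the excess loss is $O(\epsilon^2)$, and it remains so. While $c\in[c^*/2,2c^*]$, the variables $w$ give

$$K\succeq\tfrac14\sqrt\Lambda\,(c^*)^2I.$$

Equation 4 bounds the remaining error integral by $O(\epsilon/\sqrt\Lambda)$. Equation 7 then bounds the remaining displacement of $w$ by $O(\epsilon)$. Thus $\beta=p+cv+O(\epsilon)$.

The excess loss at $p+cv$ is $\frac12(c-c^*)^2v^\top Hv$, so $c-c^*=O(\epsilon)$. For small $\epsilon$ and large $\Lambda$, these estimates strictly improve both Equation 8 and the assumed range of $c$. They therefore hold for the rest of the task. This proves property 3. □

## E FROM SWITCHES TO SELF-PROGRAMMING

### E.1 Every strategy is approximated by a program

**Theorem 8** (Realization of strategies)**.** *For every admissible law, strategy, and $\delta>0$, some program satisfies $\max_{0\le t\le T}|\beta_t-a_t|\le\delta$ with probability at least $1-\delta$.*

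*Proof.* We first arrange that every task starts with an error. Let $P_t$ project onto the direction space of $A_t$, with $A_0=\mathbb R^d$. Replace each $a_t$ by $a_t+P_t\xi$. Since $A_{t-1}\not\subseteq A_t$, the vectors $\xi$ for which the new $a_{t-1}$ lies in $A_t$ form a null set. By Fubini's theorem, an arbitrarily small $\xi$ gives $a_{t-1}\notin A_t$ almost surely for all $t$.

We prove the result by induction on $t$, adding the requirement that the first $t$ traces be free. For $t=0$, start the basic program at $a_0$. For the inductive step, use enough accuracy at stage $t-1$ that, with high probability,

$$|\beta_{t-1}-a_{t-1}|<\tfrac12\operatorname{dist}(a_{t-1},A_t). \tag{9}$$

These sequences are regular. We now apply Lemma 7 finitely many times. Each application can discard arbitrarily little probability. By property 1, it can also preserve Equation 9, the freeness already obtained, and the earlier predictions to arbitrary accuracy.

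**Stage 1: make the current trace free.** Let $Q$ be the space of polynomials of degree at most two that vanish on the current trace. Where $Q\ne0$, put the mark at a fixed small arclength of the error path after the start of task $t$. Discard the sequences that end before passing it.

Let $v$ be the first rational vector, in a fixed enumeration, such that $\langle v,e(p)\rangle>0$ and some member of $Q$ is not identically zero on $p+\mathbb Rv$. Such a vector exists, because a nonzero polynomial cannot vanish on an open half-space.

This choice is adapted. By Lemma 6, the path determines where task $t$ starts. It also determines $p$ and the direction of $e(p)$. By analyticity, its initial arc determines $Q$.

After switching, the new trace passes near finitely many chosen points of the old initial arc and of $[p,p^*]$. Choose them so that the polynomials vanishing on them form a proper subspace of $Q$. The rank of an evaluation matrix does not drop under a small perturbation. Thus $\dim Q$ decreases, with arbitrarily high probability. After at most $\binom{d+2}{2}$ rounds, the trace is free.

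**Stage 2: tasks of rank at least two.** Mark these tasks at a fixed small arclength, and take $v=a_t-p$. By Lemma 6, the path now determines all $t$ tasks, so this choice is adapted. We have $\langle v,e(p)\rangle=v^\top Hv>0$ and $p^*=a_t$. Property 3 gives the required endpoint.

**Stage 3: tasks of rank one.** Here

$$e(\beta)=(\alpha-\langle\nu,\beta\rangle)\nu,$$

where the unit vector $\nu$ points from $a_{t-1}$ toward $A_t$. By Equation 9, it is also the direction of the initial error. The *level* $\langle\nu,\beta\rangle$ increases strictly to $\alpha$. The path determines $\zeta=(\text{earlier tasks},\nu)$, but it reveals $\alpha$ only by stopping. We therefore make it pass near the answer for every possible $\alpha$.

By the theorems of Lusin and Tietze, there is a uniformly continuous $g_0(\zeta,\alpha)$ equal to $a_t$ outside an event of small probability. Put

$$g(\zeta,\alpha)=g_0+(\alpha-\langle\nu,g_0\rangle)\nu.$$

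This point has level $\alpha$, and it equals $a_t$ wherever $g_0$ does.

Choose a finite grid $\alpha_1<\dots<\alpha_J$ covering $\alpha$ with high probability. Make it so fine that $g$ varies little between neighbors. Also require that, with high probability, the two largest grid points below $\alpha$ exceed every starting level allowed by Equation 9.

For $k=1,\dots,J-1$ in order, mark those rank-one tasks that start below $\alpha_k$ and have $\alpha>\alpha_k$. Put the mark at level $\alpha_k$, and use

$$v=g(\zeta,\alpha_{k+1})-p.$$

Lemma 6 shows that this choice is adapted. Since $\langle\nu,v\rangle=\alpha_{k+1}-\alpha_k>0$, the direction is allowed and $p^*\in A_t$.

The ray passes through $g(\zeta,\alpha_{k+1})$. By properties 1 and 3, any new trace that reaches level $\alpha_{k+1}$ is arbitrarily close to that point there. If $\alpha_k<\alpha\le\alpha_{k+1}$, the final predictor is therefore arbitrarily close to the segment joining $g(\zeta,\alpha_k)$ and $g(\zeta,\alpha_{k+1})$. It is consequently close to $a_t$. This completes the induction. □

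Theorem 8 and Lemma 4 together prove contribution C2.

### E.2 Proof of Theorem 1

**A small working network.** Theorem 8 and Lemma 4 give a compact $\Omega$ of probability at least $1-\varepsilon$ and a depth $L_0$. For each $L\ge L_0$, they give an $N\times N$ network $Y$ whose errors on $\Omega$ are at most $\varepsilon/4$.

By the continuity noted after Lemma 4, perturb $Y$ so that its layers are invertible and have norm less than $\sqrt3$. We can do this so that every network in a neighborhood $\mathcal U$ of $Y$ has errors at most $\varepsilon/2$, bounded trajectories, and uniformly positive response. Each $C_l(Y)$ is a difference of positive matrices of norm less than $3$. Its eigenvalues therefore lie in $(-3,3)$.

**The available eigenvalues.** Each $C_l(W^0)$ is a difference of two independent square Wishart matrices. Its empirical spectral law converges in probability to the law of $s_1^2-s_2^2$, where $s_1,s_2$ are free standard semicircular variables (Pastur & Vasilchuk, 2000). The support of this law is the whole interval

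$$|x|\le\sqrt{(11+5\sqrt5)/2}$$

(Nica & Speicher, 1998; Deya & Nourdin, 2012). It contains $[-3,3]$.

Fix $\delta>0$. With probability tending to one, we can therefore choose $N$ eigenvalues of each $C_l(W^0)$ within $\delta$ of those of $C_l(Y)$, counting multiplicity. Let $C_l'$ have these eigenvalues and the eigenvectors of $C_l(Y)$. Put the remaining eigenvalues in a diagonal matrix $C_l''$.

**Matching the conserved matrices exactly.** Let $U_l$ be the orthogonal polar factor of $Y_l$. Define

$$Y_1'=Y_1,\qquad Y_{l+1}'=U_{l+1}\big(Y_l'Y_l'^\top+C_l'\big)^{1/2}.$$

At $\delta=0$ this gives $Y$. For sufficiently small $\delta$, independent of $n$, it gives an invertible $Y'\in\mathcal U$ with imbalances $C_l'$.

For large $\rho$, the diagonal matrices

$$Z_l=\Big(\rho I+\sum_{k<l}C_k''\Big)^{1/2}$$

are invertible and have imbalances $C_l''$. Choose $O_l\in SO(n)$ with $O_l(C_l'\oplus C_l'')O_l^\top=C_l(W^0)$, and put $O_0=O_L=I$. The network

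$$W_l^\sharp=O_l(Y_l'\oplus Z_l)O_{l-1}^\top$$

has exactly the original imbalances. Negating one entry of $Z_l$, where necessary, also matches the determinant signs. Thus $W^\sharp\in\mathcal M(W^0)$.

**Reaching it.** Orthogonal changes of hidden coordinates commute with training. In the block coordinates, all forward and backward vectors of a task lie in the first block. So $W^\sharp$ has exactly the predictors and response of $Y'$, and its weights stay bounded.

By continuity, an open neighborhood of $W^\sharp$ has errors at most $\varepsilon$ on $\Omega$. The Gaussian initialization satisfies Theorem 2 almost surely. Some preparation therefore reaches that neighborhood. □

### E.3 Two layers do not suffice

**Proposition 9** (Two-layer limit)**.** *Let $\beta^*$ be a uniformly random coordinate vector, independent of the initial weights and the training inputs. Train a two-layer linear network of any width on tasks containing $m$ examples in total. Then*

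$$\mathbb P\big(|\beta-\beta^*|\le\tfrac12\big)\le\frac{4(2m+1)}{3d}.$$

*Proof.* Write $\beta=V^\top w$, so that $\dot w=Ve$ and $\dot V=we^\top$. Let $\mathcal R$ be the span of the inputs and $\mathcal W=\mathbb Rw_0+V_0\mathcal R$. The flow preserves $w\in\mathcal W$ and $V-V_0\in\mathcal W\otimes\mathcal R$. Hence

$$\beta\in V_0^\top\mathcal W+\mathcal R.$$

This subspace is independent of $\beta^*$ and has dimension at most $2m+1$. Its orthogonal projector $P$ satisfies $\mathbb E|P\beta^*|^2\le(2m+1)/d$. The stated accuracy requires $|P\beta^*|^2\ge3/4$. Markov's inequality finishes the proof. □

## F RELATION TO THE LEARNING LITERATURE

### F.1 The closest results

The preparation protocol comes from Anonymous (2026). Theorem 2 is a counterpart of its attainable-orbit theorem for generic square networks of every depth. Theorem 1 replaces the best attainable rotation by an arbitrary strategy, including the part that selects later behavior from experience.

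Marcotte et al. (2023) study conservation laws through the Lie algebra of gradient fields. The preprint *Lost in Discretization* proves that the imbalances give all local flow laws of deep linear networks near generic points. Appendix A.2 is a short proof of the square case of that local fact. The global step in Appendices A.1 and A.3 is what permits a distant network to be reached.

Finn & Levine (2018) prove universality for one gradient step in a constructed nonlinear network, using a product of matrices as one component. Abbe & Sandon (2020) and Welper (2020) emulate algorithms by training constructed nonlinear networks. The former also obtain polynomial efficiency, which we do not. Our network is linear, starts from a standard random initialization, and changes only by continuous gradient flow.

Arnold et al. (2021) find that added linear layers help meta-learning, and suggest that layers can act as an optimizer for other layers. Saunshi et al. (2020) prove a meta-learning advantage for two-layer linear models. Azulay et al. (2021) derive implicit biases for particular initialization shapes. We know of no earlier characterization of the history-dependent strategies available to deep linear networks.

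### F.2 Sources of the tools

Register programs as matrix products follow Ben-Or & Cleve (1992), although their construction reuses variables and does not apply to independently trained weights. The operator $\mathcal N$ is the top-to-random shuffle, whose spectrum is known (Diaconis et al., 1992). Exponentially small weights act as timed triggers in the analysis of Pesme & Flammarion (2023).

Appendix A.2 follows the curvature method of Ambrose & Singer (1953). The metric on rotations of balanced networks is studied by Menon & Yu (2025). The polynomial $\phi$ in Appendix A.3 is a Darboux polynomial. Proposition 9 adapts the span argument of Warmuth & Vishwanathan (2005). Selecting a working block from random eigenvalues resembles the strong lottery ticket argument of Malach et al. (2020), with a gradient trajectory taking the place of pruning.
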